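\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\efd}{\mathrm{efd}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\std}{\mathrm{std}}
\newcommand{\opt}{\mathrm{opt}}

\title{Importance Sampling with Log-concave Priors:\\ Sharp Sample Size for Linear Inverse Problems in Gaussian Noise}
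\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many samples from an arbitrary log-concave prior are needed to approximate the posterior by importance sampling. The observations are linear with Gaussian noise, and errors are averaged over data drawn from the model. We prove a cutoff: the worst-case error falls from one to zero as the logarithm of the sample size crosses the expected information gain, in a window of order the square root of one plus the effective dimension. The threshold lies between those of two Gaussian priors, one with the same covariance and one with that covariance divided by a universal constant. It is also within a factor six of the mean logarithm of one plus the $\chi^2$-divergence between posterior and prior. When the information gain is large, the same threshold decides whether the weights collapse. No constant depends on the prior, the dimension or the noise level. We also give bounds for nonlinear forward maps whose increments are comparable to those of a linear one, and we compute the gain of the optimal over the standard proposal in one linear filtering step with log-concave initial law.
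\end{abstract}

\section{Introduction}
Importance sampling turns draws from a prior into an approximation of the posterior by weighting each draw with its likelihood. Explicit results on the number of draws that this takes are largely confined to Gaussian priors and to models with independent coordinates. They have produced widely used rules of thumb, for instance that the sample size is exponential in an intrinsic dimension computed from the prior covariance. Those rules matter most in non-Gaussian problems, where the posterior has no closed form. This paper proves them, in a sharp form, for linear inverse problems with Gaussian noise and any \emph{log-concave} prior. The class contains Laplace and Besov priors, proper total variation priors, uniform priors on convex sets, and Gaussian priors under positivity or shape constraints. We assume no smoothness, symmetry or independence.

Let $u\in\R^d$ have prior $\pi$, let $y$ be the data, and let $\mu=\mu^y$ be the posterior. We write $\g=d\mu/d\pi$ for the normalized likelihood. Importance sampling replaces $\mu$ by
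\begin{equation}\label{eq:IS}
\mu^N:=\sum_{n=1}^N w^{(n)}\delta_{u^{(n)}},\qquad w^{(n)}:=\frac{\g(u^{(n)})}{\sum_{\ell=1}^N\g(u^{(\ell)})},\qquad u^{(n)}\stackrel{\text{i.i.d.}}{\sim}\pi .
\end{equation}
As in \cite{APSS,SW}, accuracy is measured by the worst mean-squared error over bounded test functions. We average it over data generated by the model, and set
\begin{equation}\label{eq:err}
\err(N):=\E\Big[\sup_{0\le\varphi\le1}\E\big[(\mu^N(\varphi)-\mu(\varphi))^2\,\big|\,y\big]\Big],\qquad N_\delta:=\min\{N:\err(N)\le\delta\}.
\end{equation}
The supremum lies in $[0,1]$, so an average near $0$ or $1$ describes most data sets. Two candidates for $\log N_\delta$ are the \emph{expected information gain} $\I$ and the mean of $\log\rho$, where
\[
\I:=\E\big[d_{\KL}(\mu\|\pi)\big],\qquad \rho:=\pi(\g^2)=1+d_{\chi^2}(\mu\|\pi).
\]
Earlier work leaves four questions about these quantities.

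First, is there a sharp threshold? Chatterjee and Diaconis \cite{CD} showed that about $\exp(d_{\KL}(\mu\|\pi))$ samples are necessary and sufficient, provided that $\log\g$ is concentrated under $\mu$. Concentration must be checked model by model, and it can fail.

Second, can the threshold be read off the prior covariance? For Gaussian priors, Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart \cite{APSS} related $\rho$ to intrinsic dimensions defined by the prior and noise covariances. Sanz-Alonso and Wang \cite{SW} computed $\rho$ explicitly, and argued heuristically that exponential growth in the intrinsic dimension is necessary as well as sufficient. Both analyses rest on Gaussian formulae.

Third, is a sample size comparable to $\rho$ needed? It is sufficient \cite{APSS}, and second moments of the likelihood also underlie the recent upper bounds of \cite{GEM}. Necessary conditions for unnormalized weights appear in \cite{SA}. For the estimator \eqref{eq:IS}, necessity is proved in \cite{SW} under a variance condition which, as noted there, may fail in high dimension.

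Finally, does failure affect quantities of practical interest? The lower bounds in \cite{CD,SW} use a test function built from $\g$. A more tangible failure is the collapse of the weights, studied for Gaussian and product models in \cite{BBL,BLB,SBBA}. The largest weight is proposed as a diagnostic in \cite{CD}, where it is also shown that it can be misleading for general targets.

\subsection*{Main Goals, Specific Contributions and Outline}
Our goal is to answer all four questions for log-concave priors, with constants that depend on nothing in the model. Section \ref{sec:2} collects the tools, Section \ref{sec:3} contains the main results, and Section \ref{sec:4} applies them to filtering.
\begin{itemize}
\item Section \ref{sec:2} reduces the error \eqref{eq:err} to the tails of $\log\g(u)$, following \cite{CD}. It also states the known results on log-concave distributions that we use.

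\item Section \ref{sec:3} treats $y=Au+\eta$, with $\eta\sim\Nc(0,\Gamma)$ and a log-concave prior of covariance $\Sigma$. Let $\lambda_i$ be the eigenvalues of $\Gamma^{-1/2}A\Sigma A'\Gamma^{-1/2}$, and let $\efd=\sum_i\lambda_i/(1+\lambda_i)$ be the effective dimension. Theorems \ref{thm:cutoff}, \ref{thm:location}, \ref{thm:window} and \ref{thm:chi2} give universal constants $c,K>0$ such that, for $0<\delta<c$,
\begin{gather*}
c\sqrt{\efd}-1\ \le\ \log N_\delta-\I\ \le\ 7\sqrt{(1+\efd)/\delta},\\
\frac12\sum_i\log\Big(1+\frac{\lambda_i}{K}\Big)\le\I\le\frac12\sum_i\log(1+\lambda_i),\qquad\qquad \I\le\E[\log\rho]\le6\,\I.
\end{gather*}
Theorem \ref{thm:weights} shows that, as $\I\to\infty$, the same threshold governs weight collapse. The main new tool is Proposition \ref{prop:var}, which bounds the variance of $\log\g(u)$ by $\min(2\,\efd,4\,\I)$. The known bounds on the information content of log-concave vectors \cite{BM1,FMW} give a multiple of the rank of $A$ instead, which yields no cutoff once the rank exceeds $\I^2$. The lower bound on $\I$ uses the solution of Bourgain's slicing problem \cite{Guan,KL25}, and in turn implies it. We close the section with nonlinear forward maps comparable to a linear one, and with the log-concave version of the infinite dimensional equivalences in \cite{APSS,SW}.

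\item Section \ref{sec:4} considers one linear filtering step with Gaussian noises and a log-concave initial law. For Gaussian initial laws, the standard and optimal proposals are compared through the variance of the weights, the intrinsic dimension or $\rho$ in \cite{SBM,APSS,SW}. Theorem \ref{thm:filter} compares the required sample sizes themselves. Up to the cutoff window, their ratio is an explicit determinant that does not involve the initial law.
\end{itemize}
Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Importance Sampling and Information Gain}\label{sec:2}
This section prepares the proofs. Subsection \ref{ssec:density} bounds the error in terms of a single random variable, and Subsection \ref{ssec:lc} lists the facts on log-concavity that will control it.

\subsection{Error Bounds from the Information Density}\label{ssec:density}
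Let $(u,y)$ be drawn from the model, so that $u\sim\mu$ given $y$. The \emph{information density} is $\iota:=\log\g(u)$, and its mean is $\I$. The next lemma is a version of \cite[Theorem 1.2]{CD}. It holds for any model, and the proposal $\pi$ may depend on $y$.

\begin{lemma}\label{lem:CD}
For all $N\ge1$ and $t\in\R$,
\[
\Prob(\iota>t)^2\,(1-Ne^{-t})_+\le\err(N)\le2\sqrt{e^t/N}+4\,\Prob(\iota>t).
\]
\end{lemma}
\begin{proof}
Fix $y$. Let $B=\{\g>e^t\}$ and $\hat\mu(\varphi)=\frac1N\sum_n\g(u^{(n)})\varphi(u^{(n)})$. For $0\le\varphi\le1$, the variable $\hat\mu(\varphi\one_{B^c})$ has mean $\mu(\varphi\one_{B^c})$ and variance at most $e^t/N$. Hence
\begin{equation}\label{eq:unnorm}
\E\big[|\hat\mu(\varphi)-\mu(\varphi)|\,\big|\,y\big]\le\sqrt{e^t/N}+2\mu(B).
\end{equation}
Also $|\mu^N(\varphi)-\hat\mu(\varphi)|\le|\hat\mu(1)-1|$ and $|\mu^N(\varphi)-\mu(\varphi)|\le1$. The upper bound follows because $\E[\mu(B)]=\Prob(\iota>t)$.

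For the lower bound take $\varphi=\one_B$. Since $\pi(B)\le e^{-t}$, no particle falls in $B$ with probability at least $(1-Ne^{-t})_+$, and the squared error is then $\mu(B)^2$. Average over $y$ and use Jensen's inequality.
\end{proof}

Without further structure, $\I$ and $\rho$ say little about $N_\delta$.

\begin{example}\label{ex:spike}
Let $\pi=(1-\varepsilon)\delta_0+\varepsilon\Nc(0,I_d)$ and $y=u+\eta$ with $\eta\sim\Nc(0,I_d)$. Mutual information is concave in the prior, so $\E[\log\rho]\ge\I\ge\frac{\varepsilon d}2\log2$. The prior covariance is $\varepsilon I_d$, so the effective dimension also grows linearly in $d$. Yet $\err(1)\le\Prob(u^{(1)}\ne u)\le2\varepsilon$ in every dimension. \qed
\end{example}

\subsection{Log-concave Distributions}\label{ssec:lc}
A random vector is log-concave if it has a log-concave density on the affine hull of its support. We use the following results; \cite{BGVV} is a general reference.
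\begin{enumerate}[(F1)]
\item (Pr\'ekopa; Borell.) Marginals of log-concave functions are log-concave, and so are linear images of log-concave vectors. Such vectors have moments of all orders. A centered log-concave real variable satisfies $\E[\xi^4]\le C\,\E[\xi^2]^2$.

\item (Brascamp and Lieb \cite{BL}.) If the density of $X$ is $e^{-|x|^2/2}$ times a log-concave function, then $\V[\phi(X)]\le\E|\nabla\phi(X)|^2$ for every locally Lipschitz, square integrable $\phi$.

\item (Barthe and Klartag \cite{BK}.) Let $\nu$ have a log-concave density on $\R^k$. Let $f$ be locally Lipschitz, with $f,\partial_if\in L^2(\nu)$ and $\nu(\partial_if)=0$ for all $i$. Then
\[
\V_\nu[f]\le\sum_{i=1}^k\|\partial_if\|_{H^{-1}(\nu)}^2 .
\]
Here $\|h\|_{H^{-1}(\nu)}$ is the supremum of $\nu(h\phi)$ over locally Lipschitz $\phi\in L^2(\nu)$ with $\nu(|\nabla\phi|^2)\le1$.

\item (The slicing theorem of Klartag and Lehec \cite{KL25}, based on Guan \cite{Guan}, in its equivalent form for densities.) There is a universal $L\ge1$ such that, for every $j$, a log-concave probability density on $\R^j$ with covariance $\Lambda$ is bounded by $L^j(\det\Lambda)^{-1/2}$.
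\end{enumerate}
We fix $K:=72L^2$.

\section{Sample Size for Inverse Problems}\label{sec:3}
We describe the setting in Subsection \ref{ssec:setting}. Subsection \ref{ssec:cutoff} proves the cutoff, and Subsection \ref{ssec:location} finds its location and width. Subsections \ref{ssec:chi2} and \ref{ssec:weights} relate it to the $\chi^2$-divergence and to weight collapse. The last two subsections treat nonlinear maps and infinite dimension.

\subsection{Inverse Problem Setting}\label{ssec:setting}
Let $\pi$ have a log-concave density on $\R^d$ with covariance $\Sigma$, and let
\begin{equation}\label{eq:ip}
y=Au+\eta,\qquad u\sim\pi,\qquad\eta\sim\Nc(0,\Gamma)\text{ independent of }u.
\end{equation}
Here $\Gamma$ is positive definite and $A$ has rank $k\ge1$. \emph{These assumptions are in force in Subsections \ref{ssec:setting}--\ref{ssec:weights}.} Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the nonzero eigenvalues of $\Gamma^{-1/2}A\Sigma A'\Gamma^{-1/2}$, and define
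\[
D(s):=\frac12\sum_{i=1}^k\log(1+s\lambda_i),\qquad D:=D(1),\qquad\efd:=\sum_{i=1}^k\frac{\lambda_i}{1+\lambda_i},\qquad\tau:=\sum_{i=1}^k\lambda_i .
\]
The last two are the intrinsic dimensions of \cite{APSS}, and $D(s)$ is the information gain for the prior $\Nc(0,s\Sigma)$.

The likelihood depends on $u$ only through $\Gamma^{-1/2}A(u-\E u)$. We whiten, center and rotate the data, and drop the coordinates that contain only noise. This leaves $\g$ and $\iota$ unchanged and gives
\[
Y=X+Z\in\R^k,\qquad Z\sim\Nc(0,I).
\]
The law $\nu$ of $X$ has a centered log-concave density with covariance $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. In these coordinates $\iota=\iota(X,Z)$, where
\begin{equation}\label{eq:iota}
\iota(x,z)=-\log\int\exp\Big(\langle z,x'-x\rangle-\tfrac12|x'-x|^2\Big)\,\nu(dx').
\end{equation}
With $m(y)=\E[X|Y=y]$, differentiation gives
\begin{equation}\label{eq:grad}
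\nabla_z\iota=x-m(x+z),\qquad\nabla_x\iota=z+x-m(x+z),\qquad\nabla m(y)=\Cov(X|Y=y).
\end{equation}
Fact (F2) applies to the law of $X$ given $Y=y$. In particular $m$ is $1$-Lipschitz, so the gradients of $\iota$ grow at most linearly. This justifies the differentiations and integrations by parts below.

We also vary the signal-to-noise ratio. Let $\I(s)$ be the mutual information between $X$ and $Y_s=\sqrt s\,X+Z$, and let $\mmse(s)=\E|X-\E[X|Y_s]|^2$. Thus $\I=\I(1)$, and we write $\mmse=\mmse(1)$. By \cite{GSV}, $\I'(s)=\mmse(s)/2$. The function $\mmse(s)$ is nonincreasing, and it is at most the error $\sum_i\lambda_i/(1+s\lambda_i)$ of the best linear estimator. Therefore $\I(s)$ is concave and nondecreasing, and
\begin{equation}\label{eq:basic}
\I(s)\le D(s),\qquad s\,\mmse(s)\le2\,\I(s),\qquad\mmse\le\min(\efd,2\,\I).
\end{equation}

\subsection{Cutoff for the Sample Size}\label{ssec:cutoff}
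The following inequality supplies the concentration that is assumed in \cite{CD}. The part of the proof that handles the noise is a known use of the Gaussian Poincar\'e inequality; see for instance \cite{PV}. The new part handles the fluctuations due to the prior. It combines (F3) with the Poincar\'e inequality of the posterior, two tools that were paired for a different purpose in \cite{KL22}.

\begin{proposition}\label{prop:var}
It holds that $\V[\iota]\le2\,\mmse\le\min(2\,\efd,4\,\I)$.
\end{proposition}
\begin{proof}
Let $f(x)=\E[\iota(x,Z)]$, so that $\V[\iota]=\E\big[\V[\iota|X]\big]+\V_\nu[f]$. By (F2) for $Z$ and \eqref{eq:grad},
\[
\E\big[\V[\iota|X]\big]\le\E|X-m(Y)|^2=\mmse .
\]
Again by \eqref{eq:grad}, $\nabla f(X)=\E[X-m(Y)|X]$. This has mean zero, so (F3) applies. Let $\phi\in L^2(\nu)$ be locally Lipschitz. By the Cauchy--Schwarz inequality and (F2) for $X$ given $Y$,
\begin{align*}
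\nu(\phi\,\partial_if)&=\E\big[(X_i-m_i(Y))\,\phi(X)\big]=\E\big[\Cov(X_i,\phi(X)|Y)\big]\\
&\le\E\big[\V[X_i|Y]\big]^{1/2}\,\E\big[\V[\phi(X)|Y]\big]^{1/2}\le\E\big[\V[X_i|Y]\big]^{1/2}\,\nu(|\nabla\phi|^2)^{1/2}.
\end{align*}
Hence $\|\partial_if\|^2_{H^{-1}(\nu)}\le\E[\V[X_i|Y]]$. Summing over $i$ gives $\V_\nu[f]\le\mmse$, and \eqref{eq:basic} completes the proof.
\end{proof}

\begin{theorem}[Cutoff]\label{thm:cutoff}
Let $\sigma^2:=1+\min(\efd,2\,\I)$. For every $N$ with $\log N\ne\I$,
\[
\Big|\err(N)-\one\{\log N<\I\}\Big|\le\frac{32\,\sigma^2}{(\log N-\I)^2}.
\]
Consequently $|\log N_\delta-\I|\le7\sigma/\sqrt\delta$ for every $\delta\in(0,1/2]$.
\end{theorem}
\begin{proof}
Let $x=|\log N-\I|$ and let $t$ be the midpoint of $\I$ and $\log N$. By Chebyshev's inequality, $\Prob(|\iota-\I|\ge x/2)\le8\,\mmse/x^2$. Lemma \ref{lem:CD} then gives
\begin{align*}
\err(N)&\le2e^{-x/4}+32\,\mmse/x^2&&\text{if }\log N>\I,\\
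\err(N)&\ge1-e^{-x/2}-16\,\mmse/x^2&&\text{if }\log N<\I.
\end{align*}
Both exponential terms are at most $32/x^2$, which proves the first claim.

Now let $x_0=\sigma\sqrt{32/\delta}$. The error is at most $\delta$ for $N=\lceil e^{\I+x_0}\rceil$, and it exceeds $1-\delta\ge\delta$ if $\log N<\I-x_0$. Finally, $x_0+\log2\le7\sigma/\sqrt\delta$.
\end{proof}

Thus $\log N_\delta/\I\to1$ for fixed $\delta$ along \emph{any} sequence of problems with $\I\to\infty$. The prior, the design matrix, the noise and the dimension may all vary along the sequence.

\subsection{Location and Width of the Cutoff}\label{ssec:location}
We now show that the covariance of the prior determines the order of $\I$. The key is a small ball estimate that sees the whole spectrum. Its isotropic case is a standard consequence of slicing; see \cite{Paouris,Bizeul} for related estimates. To combine eigenvalues of different sizes without loss, we apply H\"older's inequality over nested marginals.

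\begin{lemma}\label{lem:small}
For every $x\in\R^k$, $\ \E\big[e^{-|X-x|^2/8}\big]\le e^{-D(1/K)}$.
\end{lemma}
\begin{proof}
Let $b_i=\lambda_i/K$ and $p_i=\min(1,b_i)$, and put $p_0=1$, $p_{k+1}=0$. The numbers $\omega_j=p_j-p_{j+1}$, $0\le j\le k$, are nonnegative and sum to one. Since $\sum_{j\ge i}\omega_j=p_i$,
\[
|X-x|^2=\sum_{j=0}^k\omega_jW_j,\qquad W_j:=\sum_{i=1}^j\frac{(X_i-x_i)^2}{p_i}.
\]
By (F1) and (F4), the density of $(X_1,\dots,X_j)$ is at most $\prod_{i\le j}L\lambda_i^{-1/2}$. Moreover $\int_\R e^{-t^2/(8p)}dt\le(72p/e)^{1/2}$. Hence
\[
\E\big[e^{-W_j/8}\big]\le\prod_{i\le j}\Big(\frac{p_i}{e\,b_i}\Big)^{1/2}.
\]
H\"older's inequality now yields
\[
\log\E\big[e^{-|X-x|^2/8}\big]\le\sum_j\omega_j\log\E\big[e^{-W_j/8}\big]\le-\frac12\sum_{i=1}^kp_i\log\frac{e\,b_i}{p_i}.
\]
The $i$th summand equals $b_i$ if $b_i\le1$ and $\log(eb_i)$ otherwise. In both cases it is at least $\log(1+b_i)$.
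\end{proof}

\begin{theorem}[Gaussian Comparison]\label{thm:location}
It holds that $D(1/K)\le\I\le D$. In particular,
\[
D/K\le\I\le D\qquad\text{and}\qquad0\le D-\I\le K\,\efd/2 .
\]
\end{theorem}
\begin{proof}
The upper bound is in \eqref{eq:basic}. For the lower bound we use Hellinger affinities, as in \cite{HO}. Let $p(y|x)$ and $p(y)$ be the conditional and marginal densities of $Y$, and let $X'$ be an independent copy of $X$. By the Jensen and Cauchy--Schwarz inequalities,
\[
e^{-\I}\le\E\big[e^{-\iota/2}\big]^2=\Big(\int\sqrt{p(y)}\;\E\sqrt{p(y|X)}\,dy\Big)^2\le\int\Big(\E\sqrt{p(y|X)}\Big)^2dy=\E\big[e^{-|X-X'|^2/8}\big].
\]
Lemma \ref{lem:small} gives $\I\ge D(1/K)$. The remaining claims follow from the concavity of $D(s)$ and from $\frac{1+\lambda}{1+\lambda/K}\le1+\frac{K\lambda}{1+\lambda}$.
\end{proof}

\begin{remark}
A result as strong as (F4) cannot be avoided here. Apply the theorem to $\sqrt s\,X$ and let $s\to\infty$. It follows that the differential entropy of $X$ is at least that of $\Nc(0,\Lambda)$ minus $\frac k2\log K$. This statement is equivalent to the slicing theorem \cite{BM2}.
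\end{remark}

The next result shows that the window in Theorem \ref{thm:cutoff} has the right order for each log-concave prior.

\begin{theorem}[Width of the Window]\label{thm:window}
There is a universal $c>0$ such that $\err(N)\ge c$ whenever $\log N\le\I+c\sqrt{\efd}-1$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:location} for $\sqrt{2K}\,X$ gives $\I(2K)\ge D(2)$. By concavity of $\I(s)$,
\begin{equation}\label{eq:mmselow}
K\,\mmse\ge\I(2K)-\I(1)\ge D(2)-D(1)=\frac12\sum_i\log\Big(1+\frac{\lambda_i}{1+\lambda_i}\Big)\ge\frac{\efd}3 .
\end{equation}
We test $\iota$ against the centered variable
\[
\Theta:=\sum_{i=1}^k\frac{X_iZ_i+\lambda_i(1-Z_i^2)}{1+\lambda_i}.
\]
Gaussian integration by parts and \eqref{eq:grad} show that $\E[\iota\,X_iZ_i]$ and $\E[\iota\,(1-Z_i^2)]$ both equal $\E[\V[X_i|Y]]$. Hence $\E[(\iota-\I)\Theta]=\mmse$.

Given $X$, the variable $\Theta$ is a quadratic polynomial in $Z$ with second moment $\sum_i(X_i^2+2\lambda_i^2)/(1+\lambda_i)^2$. Gaussian hypercontractivity, Minkowski's inequality and (F1) give $\|\Theta\|_4\le C\sqrt{\efd}$. By H\"older's inequality,
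\[
\mmse\le\|\iota-\I\|_1^{1/2}\,\|\iota-\I\|_2^{1/2}\,\|\Theta\|_4 .
\]
With \eqref{eq:mmselow} and Proposition \ref{prop:var} this yields $\E[(\iota-\I)_+]=\frac12\|\iota-\I\|_1\ge c\sqrt{\efd}$. Since $\E[(\iota-\I)_+^2]\le2\,\efd$, the Paley--Zygmund inequality gives $\Prob(\iota>\I+c\sqrt{\efd})\ge c$. Apply Lemma \ref{lem:CD} with $t=\I+c\sqrt{\efd}$.
\end{proof}

\begin{example}
Fix $\delta\in(0,1/2]$ and consider any family of log-concave priors.
\begin{enumerate}[(i)]
\item If $\lambda_1$ stays bounded and $\tau\to\infty$, then $\log N_\delta\asymp\tau$. This is the exponential law suggested for Gaussian priors in \cite{SW}.
\item Let $\lambda_i=\gamma^{-2}i^{-\beta}$ with $\beta>1$ fixed, $\gamma\to0$ and $k\ge\gamma^{-2/\beta}$. Then $\log N_\delta\asymp\gamma^{-2/\beta}$ and the window has order $\gamma^{-1/\beta}$, uniformly in the discretization level $k$. Here $\tau\asymp\gamma^{-2}$ is of larger order than $\log N_\delta$. \qed
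\end{enumerate}
\end{example}

\subsection{Necessity of the $\chi^2$-divergence}\label{ssec:chi2}
For Gaussian priors, $\E[\rho]=\prod_i(1+\lambda_i)$ \cite{SW}. No such bound holds for log-concave priors. For a one dimensional Laplace prior, the integrand in $\E[\rho]=\int\E[p(y|X)^2]/p(y)\,dy$ has a positive limit at infinity, so $\E[\rho]=\infty$. We therefore work with logarithms, and we bound all moments of $\g$ at once. The idea is to compare the tempered posterior, proportional to $\g^q\pi$, with an exact posterior at a different noise level.

\begin{proposition}\label{prop:renyi}
For every $q>0$,
\[
\E\big[\log\pi(\g^q)\big]\le(q-1)\,\I+(q-1)^2\big(q+\tfrac12\big)\,\mmse(q^2).
\]
\end{proposition}
\begin{proof}
For fixed $X,Z$ and $v>0$ define
\[
F(v):=\log\int\exp\Big(q\langle Z,x'-X\rangle-\frac{|x'-X|^2}{2v}\Big)\,\nu(dx').
\]
Then $\log\pi(\g^q)=q\iota+F(q^{-1})$. The map $(x',v)\mapsto|x'-X|^2/v$ is convex, so $F$ is concave by (F1). Thus
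\[
F(q^{-1})\le F(q^{-2})+(q^{-1}-q^{-2})\,F'(q^{-2}).
\]
By \eqref{eq:iota}, $-F(q^{-2})$ is the information density of the observation $qX+Z$, so its mean is $\I(q^2)$. At $v=q^{-2}$ the normalized integrand is the posterior given $qX+Z$. A draw $X'$ from this posterior is a conditionally independent copy of $X$. Hence
\[
\E[F'(q^{-2})]=\tfrac12q^4\,\E|X'-X|^2=q^4\,\mmse(q^2).
\]
Altogether,
\[
\E\big[\log\pi(\g^q)\big]\le q\,\I-\I(q^2)+q^2(q-1)\,\mmse(q^2).
\]
Concavity of $\I(s)$ gives $\I-\I(q^2)\le\frac12(1-q^2)\,\mmse(q^2)$. It remains to note that $q^2(q-1)+\frac12(1-q^2)=(q-1)^2(q+\frac12)$.
\end{proof}

\begin{theorem}\label{thm:chi2}
It holds that $\I\le\E[\log\rho]\le\min\big(\I+\tfrac52\,\efd,\ 6\,\I\big)$.
\end{theorem}
\begin{proof}
Jensen's inequality gives $\log\rho=\log\mu(\g)\ge\mu(\log\g)$. For the upper bound take $q=2$ in Proposition \ref{prop:renyi}, and use $\mmse(4)\le\mmse$ and \eqref{eq:basic}.
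\end{proof}

Let $\bar\rho=\exp\E[\log\rho]$. Theorems \ref{thm:cutoff} and \ref{thm:chi2} show that, for fixed $\delta\in(0,1/2]$ and $\bar\rho\to\infty$,
\[
\bar\rho^{\,1/6-o(1)}\le N_\delta\le\bar\rho^{\,1+o(1)}.
\]
If $\efd$ stays bounded, as in a small noise limit with fixed $k$, then $N_\delta\asymp\bar\rho\asymp e^D$. In high dimension some loss in the exponent is unavoidable. For a Gaussian prior with all $\lambda_i=\lambda$, the formula in \cite{SW} gives
\[
\E[\log\rho]=k\Big(\log\frac{1+\lambda}{\sqrt{1+2\lambda}}+\frac\lambda{1+2\lambda}\Big),
\]
so $\E[\log\rho]/\I\to2$ as $\lambda\to0$. We do not claim that the constant $6$ is optimal.

\subsection{Weight Collapse}\label{ssec:weights}
Let $w_*=\max_nw^{(n)}$. The effective sample size $1/\sum_n(w^{(n)})^2$ lies between $1/w_*$ and $1/w_*^2$. In the next theorem, which is proved in Appendix \ref{app}, probabilities refer to both the data and the particles.

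\begin{theorem}\label{thm:weights}
For all $N\ge2$,
\begin{equation}\label{eq:collapse}
\E[1-w_*]\le C\Big(\frac{\log N}{\I}\Big)^{1/3}.
\end{equation}
Moreover, fix $\varepsilon\in(0,1)$ and consider any sequence of problems \eqref{eq:ip} with $\I\to\infty$.
\begin{enumerate}[(i)]
\item If $\log N\le(1-\varepsilon)\I$, then $1/w_*$ is bounded in probability.
\item If $\log N\ge(1+\varepsilon)\I$, then $w_*\to0$ in probability.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:location}, a single particle takes almost all the weight whenever $\log N=o(D)$. This extends the collapse of \cite{BBL,BLB} to all log-concave priors. Parts (i) and (ii) show that in this setting the largest weight and the effective sample size detect the true threshold. They also show that the threshold is not caused by a special test function.

\begin{corollary}\label{cor:quantiles}
For each problem in the sequence above, let $h:\R^d\to\R$ have an atomless law under $\pi$; any nonzero linear functional qualifies. Let
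\[
\Delta_N:=\sup_t|\mu^N(h\le t)-\mu(h\le t)|.
\]
In case (i), $1/\Delta_N$ is bounded in probability. In case (ii), $\E[\Delta_N]\to0$.
\end{corollary}
\begin{proof}
The distribution function of $h$ is continuous under $\mu$ and has a jump of size at least $w_*$ under $\mu^N$. Thus $\Delta_N\ge w_*/2$. Comparing the two functions at the posterior quantiles of order $j/J$ gives $\E[\Delta_N]\le1/J+\sqrt{J\,\err(N)}$ for every integer $J\ge1$. Apply Theorems \ref{thm:weights} and \ref{thm:cutoff}.
\end{proof}

\subsection{Nonlinear Forward Maps}
Let now $y=G(u)+\eta$ for a measurable map $G$, with $\pi$ and $\eta$ as in \eqref{eq:ip}. The matrix $A$ serves only for comparison, and $D(s)$ and $\efd$ are computed from it as before. Write $|\cdot|_\Gamma=|\Gamma^{-1/2}\cdot|$.

\begin{theorem}\label{thm:nonlinear}
\begin{enumerate}[(i)]
\item Suppose that $|G(u)-G(v)|_\Gamma\ge\kappa|A(u-v)|_\Gamma$ for some $\kappa>0$ and all $u,v$. Then
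\[
\err(N)\ge1-3\big(Ne^{-D(\kappa^2/K)}\big)^{1/2}.
\]
This remains true for any $N$ particles chosen independently of $(u,y)$, with any real weights, and with test functions restricted to indicators of sublevel sets of the misfit $|y-G(\cdot)|_\Gamma$.
\item Suppose that $|G(u)-G(v)|_\Gamma\le|A(u-v)|_\Gamma$ for all $u,v$. If $\log N\ge D+x$ with $x>0$, then $\err(N)\le20(1+\efd)/x$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\zeta=Ne^{-D(\kappa^2/K)}$, which we may assume is less than one. Given $u$ and $u^{(n)}$, the Gaussian tail bound shows that the event $\g(u^{(n)})\ge\g(u)$ has probability at most $\exp(-|G(u)-G(u^{(n)})|_\Gamma^2/8)$. Lemma \ref{lem:small} for $\kappa X$ then gives
\[
\Prob\Big(\max_n\g(u^{(n)})\ge\g(u)\Big)\le\zeta .
\]
Choose $t=t(y)$ with $\mu(\g<t)\le\sqrt\zeta\le\mu(\g\le t)$. Given $y$, the variable $u\sim\mu$ is independent of the particles. Therefore $\sqrt\zeta\;\Prob(\max_n\g(u^{(n)})\ge t)\le\zeta$. Take $\varphi=\one\{\g\ge t\}$. Then $\mu(\varphi)\ge1-\sqrt\zeta$, whereas $\mu^N(\varphi)=0$ with probability at least $1-\sqrt\zeta$. So $\err(N)\ge(1-\sqrt\zeta)^3\ge1-3\sqrt\zeta$.

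(ii) Let $\tilde\mu$ be the posterior of $u$ given auxiliary data $Au+\tilde\eta$, with $\tilde\eta$ an independent copy of $\eta$. Let $\I$ and $\mmse$ refer to this linear problem. Put $W(v)=\Gamma^{-1/2}(G(v)-G(u))$ and $Z=\Gamma^{-1/2}\eta$. By Jensen's inequality, the information density of the nonlinear problem satisfies
\[
\iota_G=-\log\pi\big(e^{\langle Z,W\rangle-|W|^2/2}\big)\le d_{\KL}(\tilde\mu\|\pi)+\tfrac12\tilde\mu(|W|^2)-\langle Z,\tilde\mu(W)\rangle .
\]
The first term is a conditional expectation of the linear information density. It has mean $\I\le D$ and, by Proposition \ref{prop:var}, variance at most $2\,\mmse$. The assumption on $G$ gives $\E[\tilde\mu(|W|^2)]\le2\,\mmse$, and $Z$ is independent of $\tilde\mu(W)$. Hence
\[
\E[(\iota_G-D)_+]\le2\sqrt{2\,\mmse}+\mmse\le2(1+\efd).
\]
Lemma \ref{lem:CD} with $t=D+x/2$ gives $\err(N)\le2e^{-x/4}+16(1+\efd)/x$, and $2e^{-x/4}\le4/x$.
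\end{proof}

Suppose that both conditions hold, with $\kappa\le1$ and $\delta\le1/2$ fixed. Since $\efd\le2D$, we obtain $\log N_\delta\asymp D$ for large $D$, and also $\log N_\delta=D+O(1+\efd)$. The constants depend only on $\kappa$ and $\delta$. We do not claim a cutoff for nonlinear maps.

\subsection{Infinite Dimensional Dichotomy}
Let $X=(X_i)_{i\ge1}$ be a random sequence with law $\pi$ and log-concave finite dimensional marginals. Let $Y_i=X_i+Z_i$ with independent standard Gaussian noise, let $\mu$ be the law of $X$ given $Y$, and let $\tau=\sum_i\V[X_i]$.

\begin{corollary}\label{cor:infinite}
If $\tau<\infty$, then $\mu\ll\pi$ and $\rho<\infty$ almost surely, and $\E[\log\rho]\le3\tau$. If $\tau=\infty$, then $\mu$ and $\pi$ are almost surely mutually singular.
\end{corollary}
\begin{proof}
Let $\mathsf P$ be the law of $(X,Y)$ and $\mathsf Q$ the product of its marginals. A subscript $k$ refers to the first $k$ coordinates. The densities $\g_k$ of $\mathsf P$ with respect to $\mathsf Q$ on these coordinates form a $\mathsf Q$-martingale.

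If $\tau<\infty$, then $\mathsf Q(\g_k\log\g_k)=\I_k\le\tau/2$. The martingale is uniformly integrable and converges almost surely to $d\mathsf P/d\mathsf Q$, which is the density of $\mu$ with respect to $\pi$. Two applications of Fatou's lemma and Theorem \ref{thm:chi2} give $\E[\log\rho]\le\liminf_k\E[\log\rho_k]\le3\tau$.

If $\tau=\infty$, Theorem \ref{thm:location} gives $\I_k\ge\frac12\log(1+\tau_k/K)\to\infty$. The event $\{\log\g_k>\I_k/2\}$ has $\mathsf Q$-probability at most $e^{-\I_k/2}$. By Proposition \ref{prop:var}, its $\mathsf P$-probability is at least $1-16/\I_k$. So $\mathsf P$ and $\mathsf Q$ are mutually singular, and the claim follows by conditioning on $Y$.
\end{proof}

\section{Sample Size for Data Assimilation}\label{sec:4}
We now apply the theory to one step of a particle filter. Subsection \ref{ssec:filter} recalls the two proposals, and Subsection \ref{ssec:compare} compares the sample sizes that they require.

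\subsection{One-step Filtering with Log-concave Initial Law}\label{ssec:filter}
Let $v_0$ have a log-concave density with covariance $P$, and let
\[
v_1=Mv_0+\xi,\quad\xi\sim\Nc(0,Q),\qquad\qquad y=Hv_1+\zeta,\quad\zeta\sim\Nc(0,R).
\]
We assume that $v_0,\xi,\zeta$ are independent, that $Q$ and $R$ are positive definite, and that $HM\ne0$. The target is the law of $(v_0,v_1)$ given $y$.

The \emph{standard} proposal is the prior law of $(v_0,v_1)$, and its weights are proportional to $p(y|v_1)$. The \emph{optimal} proposal draws $v_0$ from its prior and then $v_1$ from its law given $(v_0,y)$. Its weights are proportional to $p(y|v_0)$. As observed in \cite{APSS}, these are the weights of two inverse problems \eqref{eq:ip}, with
\[
(A,\Gamma,\Sigma)_{\std}=(H,\ R,\ MPM'+Q),\qquad(A,\Gamma,\Sigma)_{\opt}=(HM,\ HQH'+R,\ P).
\]
Both priors are log-concave by (F1).

\subsection{Sample Size Comparison between Standard and Optimal Proposals}\label{ssec:compare}
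\begin{theorem}\label{thm:filter}
In the setting of Subsection \ref{ssec:filter}, for every $\delta\in(0,1/2]$,
\[
\bigg|\log\frac{N_\delta^{\std}}{N_\delta^{\opt}}-\frac12\log\det\big(I+R^{-1}HQH'\big)\bigg|\le14\sqrt{\frac{1+\efd_{\std}}\delta}.
\]
\end{theorem}
\begin{proof}
The proof of Theorem \ref{thm:cutoff} uses only Lemma \ref{lem:CD} and the law of $\iota$, so it applies to both proposals. In each problem, $\I$ is the differential entropy of $y$ minus that of $\Nc(0,\Gamma)$. The law of $y$ is the same in both, so
\[
\I_{\std}-\I_{\opt}=\tfrac12\log\det(HQH'+R)-\tfrac12\log\det R .
\]
Finally, $\efd=\mathrm{tr}\big(I-\Gamma\,\Cov(y)^{-1}\big)$ and $\Gamma_{\opt}\succeq\Gamma_{\std}$, so $\efd_{\opt}\le\efd_{\std}$.
\end{proof}

\begin{example}
Let $M=H=P=Q=I_d$ and $R=r^2I_d$ with $r\le1$, and fix $\delta\in(0,1/2]$. For every log-concave initial law with this covariance, the optimal proposal divides the sample size by $(1+r^{-2})^{d/2}e^{O(\sqrt d)}$. By Theorem \ref{thm:location},
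\[
\frac d2\log\Big(1+\frac1{2K}\Big)\le\I_{\opt}\le\frac d2\log2 .
\]
Thus $N_\delta^{\opt}$ stays bounded as $r\to0$, but it is exponential in $d$ whatever the shape of the initial law. \qed
\end{example}

\appendix
\section{Proof of Theorem \ref{thm:weights}}\label{app}
We work in the coordinates $Y=X+Z$, with particles $X^{(n)}\sim\nu$ independent of $(X,Z)$. We abbreviate $w_n=w^{(n)}$.

\subsection{A One Dimensional Representation}
Fix $Y$. The function $t\mapsto\nu(\log\g\ge t)$ is continuous because spheres are $\nu$-null, and it is log-concave by (F1). Its negative logarithm $b(t)$ is therefore convex and increases from $0$ to $\infty$, strictly where $0<b<\infty$. The inverse $a:(0,\infty)\to\R$ of $b$ is concave and increasing. We write $a'$ for its right derivative.

The variables $S_n=b(\log\g(X^{(n)}))$ are independent standard exponentials, and $w_n\propto e^{a(S_n)}$. Let $S_*=\max_nS_n$. Let also $S^\dagger=b(\iota)$, so that $\iota=a(S^\dagger)$. Given $Y$, the variable $S^\dagger$ has density $e^{a(s)-s}$. We record four consequences.

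First, Markov's inequality gives $e^{qa(s)}e^{-s}\le\pi(\g^q)$, that is,
\begin{equation}\label{eq:A1}
q\,a(s)\le s+\log\pi(\g^q)\quad\text{for all }q>0.\qquad\text{In particular, }a(s)\le s.
\end{equation}

Second, $\Prob(\iota\le t,\ S^\dagger>t+x)\le\int_{t+x}^\infty e^{t-s}ds=e^{-x}$. With Proposition \ref{prop:var}, for $x>0$,
\begin{equation}\label{eq:A2}
\iota\le S^\dagger,\qquad\Prob(S^\dagger>\I+2x)\le4\,\I/x^2+e^{-x}.
\end{equation}

Third, by concavity,
\begin{equation}\label{eq:A3}
\iota-a(S_*)\le a'(S_*)\,(S^\dagger-S_*).
\end{equation}

Fourth, for every $\beta>0$,
\begin{equation}\label{eq:A4}
\E\Big[\Big(\frac1{w_*}-1\Big)\one\{a'(S_*)\ge1+\beta\}\Big]\le\frac1\beta .
\end{equation}
To prove this we may take $N\ge2$. On the indicated event, concavity gives
\[
\frac1{w_*}-1\le\sum_{n:\,S_n<S_*}e^{-(1+\beta)(S_*-S_n)}.
\]
Let $U=e^{-S_*}$. Given $S_*$, the other $N-1$ variables are exponentials conditioned to be below $S_*$, so each term has conditional mean at most $U/(\beta(1-U))$. Since $U$ is the minimum of $N$ uniform variables, $\E[U/(1-U)]=1/(N-1)$. This proves \eqref{eq:A4}.

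\subsection{Proof of Parts (i) and (ii)}
\begin{proof}[Proof of (i)]
Here $o(\I)$ denotes a variable whose ratio to $\I$ tends to zero in probability. Let $\KL=d_{\KL}(\mu\|\pi)=\E[\iota|Y]$. By Proposition \ref{prop:var} and \eqref{eq:A2}, each of $\iota$, $\KL$ and $S^\dagger$ equals $\I+o(\I)$. Since $\Prob(S_*>\log N+x)\le e^{-x}$,
\[
\Delta:=S^\dagger-S_*\ge\varepsilon\I-o(\I).
\]

Fix $\alpha\in(0,1)$ and let $q=1-\varepsilon\alpha/24$. The variable $\log\pi(\g^q)+(1-q)\KL$ is nonnegative by Jensen's inequality. By \eqref{eq:basic}, $\mmse(q^2)\le8\,\I$, so Proposition \ref{prop:renyi} bounds its mean by $12(1-q)^2\I$. By Markov's inequality, with probability at least $1-\alpha$,
\[
\log\pi(\g^q)\le-(1-q)(\KL-\varepsilon\I/2).
\]
On this event \eqref{eq:A1} gives
\[
S_*-a(S_*)\ge q\,\big(S_*-a(S_*)\big)\ge(1-q)\big(\KL-S_*-\varepsilon\I/2\big)\ge\tfrac12(1-q)\Delta-o(\I).
\]
Hence $\iota-a(S_*)\ge\big(1+\frac12(1-q)\big)\Delta-o(\I)$. Put $\beta=(1-q)/3$. By \eqref{eq:A3}, $a'(S_*)\ge1+\beta$ with probability at least $1-\alpha-o(1)$. Now \eqref{eq:A4} yields
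\[
\limsup\Prob\Big(\frac1{w_*}>1+\frac1{\alpha\beta}\Big)\le2\alpha,
\]
and $\alpha$ is arbitrary.
\end{proof}

\begin{proof}[Proof of (ii)]
Use the notation of the proof of Lemma \ref{lem:CD}, with $t=(1+\varepsilon/2)\I$. Then
\[
w_*\,\hat\mu(1)\le e^t/N+\hat\mu(\one_B).
\]
Here $e^t/N\to0$, and $\E[\hat\mu(\one_B)]=\Prob(\iota>t)\to0$ by Proposition \ref{prop:var}. Also $\hat\mu(1)\to1$ in probability by \eqref{eq:unnorm}.
\end{proof}

\subsection{Proof of Inequality \eqref{eq:collapse}}
\begin{proof}
Let $\theta=\log N/\I$. We may assume that $\theta$ is below a small universal constant. Since $N\ge2$, we have $1/\I\le2\theta$. Set
\[
r^2=\theta^{-1/3}\,\I,\qquad V_n=X^{(n)}-X,\qquad T_n=\langle Z,V_n\rangle-\tfrac12|V_n|^2=a(S_n)-\iota .
\]
Then $w_n\propto e^{T_n}$, and $Z$ is independent of $(V_n)$. Let $\Omega$ be the event that
\[
|V_n-V_\ell|^2\ge4\,\I/K\ \text{ for all }n\ne\ell,\qquad\langle Z,V_n\rangle\le r|V_n|/4\ \text{ for all }n,\qquad S^\dagger\le2\,\I .
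\]
We bound the probability that these conditions fail using, respectively, Lemma \ref{lem:small} with $D(1/K)\ge\I/K$, the Gaussian tail bound, and \eqref{eq:A2}. This gives
\[
\Prob(\Omega^c)\le N^2e^{-\I/(2K)}+Ne^{-r^2/32}+18/\I\le C\theta .
\]
We split $\Omega$ according to the fit of the best particle.

\emph{Case 1: $\max_nT_n\le-r^2/8$.} By \eqref{eq:A3}, $a'(S_*)\ge r^2/(16\,\I)=\theta^{-1/3}/16$. Since $1-w_*\le1/w_*-1$, inequality \eqref{eq:A4} shows that this case contributes at most $32\,\theta^{1/3}$ to $\E[1-w_*]$.

\emph{Case 2: $\max_nT_n>-r^2/8$.} A particle with $|V_n|>r$ has $T_n\le-r^2/4$, so all such particles together have weight at most $Ne^{-r^2/8}$. Let $\bar V_n$ be the projection of $V_n$ onto the ball of radius $r$ about the origin. Projection onto a convex set is monotone, so every term of
\[
J:=\sum_{n,\ell}w_nw_\ell\,\langle V_n-V_\ell,\bar V_n-\bar V_\ell\rangle
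\]
is nonnegative. On $\Omega$, the inner product is at least $4\,\I/K$ when $n\ne\ell$ and both points lie in the ball. Therefore, in this case,
\[
1-w_*\le\sum_{n\ne\ell}w_nw_\ell\le2Ne^{-r^2/8}+\frac{KJ}{4\,\I}.
\]
We bound $\E[J]$ by Gaussian integration by parts, as is done for the random energy model \cite{Tal}. Since $\nabla_Zw_n=w_n\sum_\ell w_\ell(V_n-V_\ell)$,
\[
\tfrac12\E[J]=\E\Big[\sum_nw_n\langle Z,\bar V_n\rangle\Big]\le\E\Big[\max_n\langle Z,\bar V_n\rangle\Big]\le r\sqrt{2\log N}=\sqrt2\,\theta^{1/3}\,\I .
\]
So Case 2 also contributes at most $C\theta^{1/3}$. Adding the two cases and $\Prob(\Omega^c)$ proves \eqref{eq:collapse}.
\end{proof}

\end{document}
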